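# A Short Proof and a Correction of the Equilibrium Theorem for Linear-Quadratic Deception Games with Extrinsic Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Huang and Zhu on Perfect Bayesian Nash Equilibrium (PBNE) in linear-quadratic games with private types and action-independent belief dynamics. As in their work, the noise has a density, each stage is evaluated under the belief held at that stage, and the expected continuation costs are taken to be finite. We represent each type's cost-to-go by one symmetric matrix. Expanding its quadratic form once yields existence, uniqueness, the affine policy, and the quadratic cost. The same expansion yields the necessity direction, which the original proof does not treat. The printed theorem needs two corrections, and we justify each by a counterexample. First, a unique PBNE requires only positive semidefinite own-action matrices; positive definiteness holds exactly when that PBNE is also strict. Second, the gains must average over the next belief and account for its correlation with the noise.

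**Note to Practitioners.** The equilibrium can be computed by repeating three operations: average a matrix, solve a linear system, and substitute the solution. If beliefs are held fixed during planning and the noise has zero mean, the resulting gains are those of Huang and Zhu, so their receding-horizon algorithm is unaffected. A planner that anticipates belief changes should use the gains given here.

## I. Introduction

A robot that hides its target or its capabilities forces other robots to act on beliefs. Huang and Zhu [1] model this situation as a $K$-stage game in which each of $N$ players has a private type. Their main result, Theorem 1 of [1], concerns Linear-Quadratic (LQ) games with *extrinsic* beliefs, i.e., beliefs whose evolution does not depend on actions. It asserts that a unique state-feedback PBNE exists if and only if certain matrices $R$ are positive definite and certain matrices $W$ are non-singular. It also asserts that the equilibrium action is affine in the state and that the equilibrium cost is quadratic.

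The proof in [1] starts from a separate dynamic programming proposition. It differentiates each cost, assembles the first-order conditions with block belief matrices, substitutes the solution, and compares three families of coefficients to obtain three Riccati equations. It addresses sufficiency only.

We keep the backward induction and replace these steps by one identity. We list the state, the constant $1$, and the actions of all types in one vector $y$. The noise then becomes an entry of the transition matrix, and each cost-to-go is a form $y'Hy$. A change $d$ in one action changes this form by a linear term plus $d'Rd$. Thus equilibrium means that the linear term vanishes and $R$ is positive semidefinite. No belief matrix is built and no coefficients are compared. Since the test is an equivalence, it serves for both directions of the theorem.

The statement printed in [1] cannot be proved word for word, because it fails in two respects.

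1. Positive definiteness of $R$ is not necessary for a unique PBNE (Example 1). The exact condition is semidefiniteness. The printed conditions characterize a PBNE that is both unique and strict.
2. The printed gains need not give an equilibrium when the same noise drives the state and the belief (Example 2).

Theorem 1 below is the corrected statement. It covers the games of [1] with any number of players, any finite type sets, indefinite weights, and finite or infinite belief sets. It uses the cost convention and the finiteness of expectations on which the proof in [1] relies. We state these explicitly in (4) and Assumption 1.

### A. Related Works

The closest work is [1], and we know of no other proof of its theorem. That proof adapts the complete-information argument of Başar and Olsder [2, Corollary 6.1], which Hungerländer [3] works out in detail for tracking costs. Games in which actions signal types [4], [5] lie outside the scope of the theorem.

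The devices we use are known. Treating each type as a separate agent is Selten's construction, described by Harsanyi [6]. Static quadratic games with finite information structures are solved by Lambert, Martini, and Ostrovsky [7]. Bradtke [8] represents an LQ cost-to-go as a quadratic form in the state and the action. Di and Lamperski [9] write stage games as quadratic forms in $[1;x;u]$. The reduction to deviations at a single stage is the one-stage deviation principle [10, Section 4.2]. Our contribution is to combine these devices into a short proof, to supply the converse, and to correct the statement. The proof invokes no result from these works.

### B. Notations and Organization of the Paper

A prime denotes transposition, and $[a;b]$ stacks $a$ above $b$. For a symmetric matrix, $M\succeq0$ and $M\succ0$ mean positive semidefinite and positive definite. Superscripts index stages, and arguments are dropped when they are clear. All sets and maps are Borel. Numbered items of [1] refer to its journal version.

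Section II defines the game. Section III-A contains the whole proof, and Section III-B relates the result to the formulas of [1]. Section IV gives the two counterexamples, and Section V concludes.

## II. Dynamic Game with Private Types and Extrinsic Beliefs

Player $i\in\{1,\dots,N\}$ has a private type $\theta_i$ in a finite set $\Theta_i$. We write $\theta=(\theta_i,\theta_{-i})$ for the joint type and call a pair $a=(i,\theta_i)$ an *agent*. Agent $a$ chooses $u_a\in\mathbb R^{m_i}$, and the column vector $\mathbf u$ lists the actions of all agents. Under the joint type $\theta$, player $j$ applies $u_j:=u_{(j,\theta_j)}$.

### A. Forward State and Belief Dynamics

The physical state is $x\in\mathbb R^n$. The belief state $\beta\in\Lambda$ assigns to each agent $a=(i,\theta_i)$ a distribution $l_a(\cdot\mid\beta)$ of $\theta_{-i}$. At stage $k\in\{0,\dots,K-1\}$, the two states move to

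$$x^+=A^k(\theta)x+\sum_{j=1}^N B_j^k(\theta_j)u_j+w,\tag{1}$$

$$\beta^+=\Gamma^k(\beta,w,\theta).\tag{2}$$

The noise $w$ is drawn independently at each stage from a density $\Xi_w$. Equation (2) includes the extrinsic rules $\beta_i^+=\Gamma_i^k(\beta_i,w,\theta_i)$ of [1]. Its essential feature is that neither $x$ nor $\mathbf u$ appears in it.

### B. Cost Function and Equilibrium Concept

The stage cost of agent $a=(i,\theta_i)$ is

$$g_a^k=(x-\hat x_a^k)'D_a^k(x-\hat x_a^k)+\hat f_a^k+\sum_{j=1}^N u_j'F_{ij}^k(\theta_i)u_j,\tag{3}$$

where the sum is absent for $k=K$. The vectors $\hat x_a^k$ and the scalars $\hat f_a^k$ are given. The matrices $D_a^k$ and $F_{ij}^k$ are symmetric and may be indefinite.

Let $\mathbb E_a$ denote expectation over independent $\theta_{-i}\sim l_a(\cdot\mid\beta)$ and $w\sim\Xi_w$, with $\theta_i$ fixed. A state-feedback *profile* $\mu$ prescribes $\mathbf u=\mu^k(\beta,x)$ for all $k,\beta,x$. Its expected cumulative costs are

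$$J_a^K=g_a^K,\qquad J_a^k(\beta,x;\mu)=\mathbb E_a\big[g_a^k+J_a^{k+1}(\beta^+,x^+;\mu)\big].\tag{4}$$

A cost whose integrand is not integrable is set to $+\infty$. In (4), both the cost and the transition of a stage are averaged under the belief held at that stage. This is the convention of [1, Eqs. (5) and (9)–(11)]. Equation (4) defines the cost of an arbitrary profile and makes no claim of optimality.

**Definition 1 (Perfect Bayesian Nash Equilibrium).** A profile $\mu$ is *rational at stage $k$* if, for all $a,\beta,x$, the cost $J_a^k(\beta,x;\mu)$ is finite and

$$J_a^k(\beta,x;\mu)\le J_a^k(\beta,x;\nu_a,\mu_{-a})\tag{5}$$

for every feedback policy $\nu_a$ of agent $a$. It is a *PBNE* if it is rational at every stage. A PBNE is *strict* if (5) is strict whenever $\nu_a^k(\beta,x)\ne\mu_a^k(\beta,x)$.

The cost of $(i,\theta_i)$ does not involve the policies of player $i$'s other types. Hence (5) is sequential rationality for every player under every type. Belief consistency holds because (2) is built into (4).

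## III. Linear-Quadratic Equilibrium in Homogeneous Form

*a) Homogeneous Coordinates:* Put $z=[x;1]$ and $y=[z;\mathbf u]$. For fixed $\theta$ and $w$, equations (1) and (3) read

$$z^+=T^ky,\qquad g_a^k=y'G_a^ky,\qquad T^k=\begin{bmatrix}A^k(\theta)&w&\mathbf B^k(\theta)\\0&1&0\end{bmatrix}.\tag{6}$$

Here $\mathbf B^k(\theta)\mathbf u$ is the sum in (1), and $G_a^k(\theta)$ is the symmetric matrix of the polynomial (3). Likewise, $g_a^K=z'P_a^Kz$ for a symmetric matrix $P_a^K$.

*b) Backward Recursion:* Given symmetric matrices $P_a^{k+1}(\cdot)$, define

$$H_a^k(\beta)=\mathbb E_a\big[G_a^k+(T^k)'P_a^{k+1}(\beta^+)T^k\big].\tag{7}$$

From each $H_a^k$, take the rows that correspond to $u_a$. Stack them into one matrix $[Z^k,\;W^k]$, where $Z^k$ acts on $z$ and the square matrix $W^k$ acts on $\mathbf u$. Let $R_a^k$ be the $(u_a,u_a)$ block of $H_a^k$. If $W^k(\beta)$ is non-singular for all $\beta$, the recursion continues with

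$$\Psi^k=-(W^k)^{-1}Z^k,\qquad P_a^k=[I;\Psi^k]'\,H_a^k\,[I;\Psi^k].\tag{8}$$

We call stage $k<K$ *regular* if the recursion reaches it and, for all $a$ and $\beta$, the matrix $W^k(\beta)$ is non-singular and $R_a^k(\beta)\succeq0$.

**Assumption 1 (Finite Expectations).** The expectation in (7) converges absolutely at each stage that the recursion reaches.

The assumption says that the expected continuation cost is finite for every state and action. The proof in [1] presupposes this when it expands that cost. It holds automatically if $\mathbb E\|w\|^2<\infty$ and either $\Lambda$ is finite or $\beta^+=\beta$.

### A. Existence and Uniqueness of the Equilibrium

**Lemma 1 (One-Stage Test).** *Let $\mu$ be rational at stage $k+1$, with costs $J_a^{k+1}=z'P_a^{k+1}(\beta)z$ for some symmetric matrices for which (7) converges absolutely. Then $\mu$ is rational at stage $k$ if and only if, for all $a,\beta,x$,*

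$$R_a^k(\beta)\succeq0\qquad\text{and}\qquad W^k(\beta)\,\mu^k(\beta,x)+Z^k(\beta)\,z=0.\tag{9}$$

*Proof.* By (4), (6), and (7), playing any $\mathbf u$ at stage $k$ and following $\mu$ afterward costs agent $a$ exactly $y'H_a^ky$. Adding $d$ to $u_a$ changes this cost by

$$2d'\,(W^k\mathbf u+Z^kz)_a+d'R_a^kd.\tag{10}$$

Further deviations at later stages cannot lower the integrand in (4), since $\mu$ is rational at stage $k+1$. Hence $\mu$ is rational at stage $k$ exactly when (10), with $\mathbf u=\mu^k(\beta,x)$, is nonnegative for all $a,\beta,x,d$. Replacing $d$ by $td$ for small $t$ of either sign shows that this forces the linear term to vanish. What remains is $R_a^k\succeq0$. ∎

**Theorem 1.** *Under Assumption 1, the game (1)–(4) has a unique state-feedback PBNE if and only if every stage is regular. In that case, the equilibrium action is affine in $x$ and the equilibrium cost $V_a^k$ is quadratic in $x$:*

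$$\mu^k(\beta,x)=\Psi^k(\beta)\,z,\qquad V_a^k(\beta,x)=z'P_a^k(\beta)\,z.\tag{11}$$

*Moreover, the PBNE exists, is unique, and is strict if and only if $R_a^k(\beta)\succ0$ and $W^k(\beta)$ is non-singular for all $a$, $\beta$, and $k<K$.*

*Proof.* *Sufficiency.* We prove the following claim by backward induction. If stages $k,\dots,K-1$ are regular, then a profile is rational at all of them exactly when it plays (11) at all of them, and its stage-$k$ cost is then $z'P_a^kz$.

The claim is trivial for $k=K$. Given the claim for $k+1$, Lemma 1 applies, and the only solution of (9) is $\mu^k=\Psi^kz$. Then $y=[I;\Psi^k]z$, so the cost is $y'H_a^ky=z'P_a^kz$. The case $k=0$ gives existence, uniqueness, and (11).

*Necessity.* Let $\mu$ be the only PBNE, and suppose inductively that the stages after $k$ are regular. By the claim, Lemma 1 applies at stage $k$, so $R_a^k\succeq0$. Suppose that $W^k(\beta_0)v=0$, and add $v$ to $\mu^k$ at the single point $(\beta,x)=(\beta_0,0)$. Later stages are unaffected, and (9) still holds at stage $k$. No cost at an earlier stage changes, with or without a deviation, because the noise has a density and so $x^+=0$ has probability zero. The modified profile is therefore a PBNE. Uniqueness gives $v=0$, so stage $k$ is regular.

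*Strictness.* At the PBNE (11), the proof of Lemma 1 shows that the smallest cost increase among deviations that begin with $d$ is $d'R_a^kd$. This is positive for all $d\ne0$ exactly when $R_a^k\succ0$. ∎

### B. Relation to the Extended Riccati Equations

The proof of the theorem is complete. We now read off the blocks of (7) and (8) to identify our matrices with those of [1]. Write

$$P_a^k=\begin{bmatrix}S_a^k&\tfrac12N_a^k\\ \tfrac12(N_a^k)'&q_a^k\end{bmatrix},$$

and let $[\Psi_a^{1,k},\Psi_a^{2,k}]$ be agent $a$'s block row of $\Psi^k$. Then (11) becomes

$$u_a^k=\Psi_a^{1,k}x+\Psi_a^{2,k},\qquad V_a^k=q_a^k+x'N_a^k+x'S_a^kx,$$

which is the form of [1, Eqs. (13) and (14)].

We drop the stage index and let $S^+,N^+,q^+$ denote the values of $S_a^{k+1},N_a^{k+1},q_a^{k+1}$ at $\beta^+$. Under $\mathbb E_a$, the $u_a$ columns of $T$ are the constant matrix $[B_i;0]$. Therefore

$$(W\mathbf u+Zz)_a=F_{ii}u_a+B_i'\,\mathbb E_a\big[S^+x^++\tfrac12N^+\big].$$

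Inserting (1) gives, for every agent $b=(j,\tau)\ne a$,

$$\begin{aligned}
W_{aa}=R_a&=F_{ii}+B_i'\,\mathbb E_a[S^+]\,B_i,\\
W_{ab}&=B_i'\,\mathbb E_a\big[\mathbf 1_{\{\theta_j=\tau\}}S^+\big]\,B_j(\tau),\\
Z_a&=B_i'\,\Big[\,\mathbb E_a[S^+A],\;\;\mathbb E_a\big[\tfrac12N^++S^+w\big]\Big].
\end{aligned}\tag{12}$$

Abbreviate $\Psi_j=\Psi_{(j,\theta_j)}$. The closed loop is $x^+=\Phi x+c$, where $\Phi=A+\sum_jB_j\Psi_j^1$ and $c=w+\sum_jB_j\Psi_j^2$. The blocks of $P_a$ in (8) are thus given by

$$\begin{aligned}
S_a&=D_a+\mathbb E_a\Big[\Phi'S^+\Phi+\sum_j(\Psi_j^1)'F_{ij}\Psi_j^1\Big],\\
N_a&=-2D_a\hat x_a+\mathbb E_a\Big[\Phi'(N^++2S^+c)+2\sum_j(\Psi_j^1)'F_{ij}\Psi_j^2\Big],\\
q_a&=\hat x_a'D_a\hat x_a+\hat f_a+\mathbb E_a\Big[q^++c'N^++c'S^+c+\sum_j(\Psi_j^2)'F_{ij}\Psi_j^2\Big].
\end{aligned}\tag{13}$$

**Corollary 1 (Recovery of the Printed Formulas).** *Suppose that Assumption 1 holds, that $\beta^+$ does not depend on $\theta$, and that $\mathbb E[w\mid\beta^+]=0$. In the definitions of $R_i^k$, $\mathbf W^{0,k}$, $\mathbf W^{1,k}$, and $\mathbf W^{2,k}$ in [1], read $S_i^{k+1}(\beta^k,\theta_i)$ and $N_i^{k+1}(\beta^k,\theta_i)$ as $\mathbb E_w[S^+]$ and $\mathbb E_w[N^+]$. Then*

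$$R_a^k=R_i^k(\cdot,\theta_i),\qquad W^k=\mathbf W^{0,k},\qquad Z^k=[\mathbf W^{1,k},\mathbf W^{2,k}],$$

*and (13) is the system of extended Riccati equations [1, Eqs. (9)–(11)]. If $\beta^+=\beta$ and $\mathbb E[w]=0$, the formulas agree exactly as printed.*

*Proof.* The tuple $(w,S^+,N^+,q^+)$ is independent of $\theta_{-i}$, so the expectations in (12) and (13) factor. For $j\ne i$, this gives

$$W_{ab}=l_a(\theta_j=\tau\mid\beta)\,B_i'\,\mathbb E_w[S^+]\,B_j(\tau),$$

which is the corresponding block of $(\mathbf B_i^k)'\mathbf S_i^{k+1}\mathbf L_{ij}^k\mathbf B_j^k$ in [1]. For $j=i$ and $b\ne a$, the block is zero. Conditioning on $\beta^+$ gives $\mathbb E[S^+w]=0$ and $\mathbb E[w'N^+]=0$. The remaining terms are the printed ones. ∎

The necessity argument in Theorem 1 changes a policy at one point. The next result, which the theorem does not need, shows that for finite belief sets the conclusion persists when only affine profiles are counted.

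**Proposition 1 (Uniqueness among Affine Profiles).** *Let $\Lambda$ be finite and $\mathbb E\|w\|^2<\infty$. If exactly one PBNE is affine in $x$, then every stage is regular.*

*Proof.* Write that PBNE as $\mu^k=\Psi^kz$. Use these gains in (7) and in the second equation of (8), so that $J_a^k=z'P_a^kz$. Lemma 1 gives $R_a^k\succeq0$ and $W^k\Psi^k+Z^k=0$ at every stage. If every $W^k(\beta)$ is non-singular, the gains are those of (8), and we are done.

Otherwise, take the earliest stage $k$ at which $W^k(\beta_0)v=0$ for some $\beta_0$ and $v\ne0$. Add $v$ to the last column of $\Psi^k(\beta_0)$. This preserves (9) and, by (13), every $S_a^k$. Now recompute the stages $t=k-1,\dots,0$ by (7) and (8). By (12) and (13), the matrices $R_a^t$, $W^t$, $\Psi_a^{1,t}$, and $S_a^t$ depend on later stages only through the matrices $S_b^{t+1}$. They are therefore unchanged, and each $W^t$ remains non-singular. By Lemma 1, the result is a second affine PBNE, a contradiction. ∎

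## IV. Two Scalar Case Studies

In both examples, states and actions are scalars. The noise has density $\frac12e^{-|w|}$, so its mean is $0$ and its variance is $2$. Both systems satisfy Assumption 1 and are controllable in the sense of [1, Definition 1].

### A. Uniqueness without Positive Definiteness

**Example 1.** Take two players with one type each, and let $K=1$. Let $x^1=x+u_1+u_2+w$, $g_i^0=u_i^2$, and $g_i^1=-(x^1)^2$. With $j$ denoting the other player,

$$J_i^0=-2u_i(x+u_j)-(x+u_j)^2-2.$$

This cost is affine in $u_i$. It has a minimizer only if $u_j=-x$, and then every $u_i$ is optimal. Hence $u_1=u_2=-x$ is the unique PBNE. It is also the policy produced by the formulas of [1], with

$$W^0=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

However, $R_1^0=R_2^0=0$. The "only if" part of the printed theorem therefore fails unless strictness is required.

### B. Beliefs Correlated with the Noise

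**Example 2.** Let $K=2$. Player 1 has one type, and player 2 has type $\theta_2\in\{1,2\}$. The dynamics are

$$x^1=x^0+u_1^0+u_2^0+w^0,\qquad x^2=\theta_2x^1+u_2^1+w^1.$$

Each player pays the square of his own action at both stages, and player 1 also pays $(x^2)^2$. Player 1 assigns probability $p^k\in\{1/3,2/3\}$ to $\theta_2=2$. His extrinsic rule sets $p^{k+1}=2/3$ if $w^k>0$ and $p^{k+1}=1/3$ otherwise.

Player 2 always plays $0$, and player 1 plays $0$ at stage 1. Thus $V_1^1=(1+3p^1)(x^1)^2+2$. At stage 0, the coefficient $S^+$ equals $3$ if $w^0>0$ and $2$ otherwise. Hence $\mathbb E[S^+]=5/2$, $\mathbb E[S^+w^0]=1/2$, and $\mathbb E[S^+(w^0)^2]=5$. Player 1 minimizes

$$u^2+\tfrac52(x^0+u)^2+(x^0+u)+7,$$

which gives $u_1^0=-(5x^0+1)/7$, in agreement with (12).

The hypotheses printed in [1] hold here, since every $R$ is at least $1$ and every $W$ is triangular with these numbers on its diagonal. All reference trajectories vanish, so the printed recursion gives $N_i^k\equiv0$ and $\Psi_i^{2,k}\equiv0$. This is so with or without the averaging in Corollary 1. At $x^0=0$, the printed policy therefore plays $0$ at cost $7$, whereas $-1/7$ costs $7-1/14$. The term $\mathbb E_a[S^+w]$ in (12) cannot be omitted.

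## V. Conclusion and Future Work

For LQ games with private types, extrinsic beliefs, and finite expected continuation costs, we have derived the corrected equilibrium theorem from the single expansion (10). A unique PBNE exists exactly when every $W^k$ is non-singular and every $R_a^k$ is positive semidefinite. It is strict exactly when every $R_a^k$ is positive definite. The extended Riccati equations, with the missing correlation terms restored, are the blocks of (8).

The argument uses the absence of $x$ and $\mathbf u$ from the belief update. Under Bayesian updating, the matrix in (7) generally depends on both, and that case requires a different method.
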